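\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{The Probability of Convergence of Multi-block ADMM and Two-step Proximity Algorithms on Large Square Gaussian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The direct multi-block extension of the alternating direction method of multipliers (ADMM) may diverge, although it often converges in experiments. Two-step proximity algorithms restore a guarantee by extrapolation. We study a scheme that joins these methods. It has a proximal weight $\rho$, a dual step $\tau$ and an extrapolation weight $\theta$. Let the objective be linear, and let the constraint matrix be an $n\times n$ Gaussian matrix whose columns are not concentrated in two blocks. We prove that the scheme converges with probability $\exp(-\mathcal N)+o(1)$, where $\mathcal N$ is explicit and has order $\sqrt n\,(1-\theta)^5\tau^{3/2}(1+\rho)^{-7/2}$. The formula is uniform over $0<\tau\le1$, $0\le\theta\le1$ and all $\rho$ above a constant. For $\theta=0$ it also covers ADMM without a proximal term. It yields three critical scales, each with an explicit limit law: $n^{-1/3}$ for the dual step of ADMM, $n^{-1/7}$ for the primal step of linearized ADMM, and $n^{-1/10}$ for $1-\theta$. The same formula gives the probability of local stability at the solution of a solvable Gaussian linear program.
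\end{abstract}

\section{Introduction}
This paper concerns Gauss--Seidel methods for the separable problem
\begin{equation}\label{model}
\min\Big\{\sum_{i=1}^s f_i(x_i):\ \sum_{i=1}^sA_ix_i=b,\ x_i\in\mathbb R^{n_i}\Big\},
\end{equation}
where each $f_i$ is proper, lower semicontinuous and convex. We write $A:=[A_1\ \cdots\ A_s]$. Linear systems, linear programs and many imaging models have this form.

For $s\ge3$, the direct extension of ADMM can diverge even on a square linear system \cite{CHYY}. One remedy is a correction step \cite{HTY}. Another is a small dual step, which works under an error bound \cite{HL}, although no step works for all problems \cite{XW}. Li, Xu and Zhang \cite{LXZ} proposed a third. They replace the old values $x_i^k$ in a sweep by $2x_i^k-x_i^{k-1}$ and prove convergence under a matrix inequality called Condition-M.

In the experiments of \cite{LXZ}, however, linearized ADMM (LADMM) performs almost identically without extrapolation. Sun, Luo and Ye \cite{SLY} found that cyclic ADMM diverges for many distributions of random data, but report that it converges in simulations with Gaussian matrices. Counterexamples and sufficient conditions do not tell us how likely convergence is, or how much of each remedy a typical problem needs. We answer both questions for large square Gaussian systems.

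Our contributions are as follows. First, we compute the probability of convergence, up to $o(1)$, for a scheme that contains ADMM, proximal ADMM (PADMM), LADMM and two algorithms of \cite{LXZ}. The objective is linear, the columns must not be concentrated in two blocks, and the parameters range over the set described in Section~\ref{sec:char}. The result is uniform on that set. Second, we obtain the critical sizes of the dual step, the primal step and the extrapolation weight. For instance, ADMM converges with probability tending to one exactly when its dual step is $o(n^{-1/3})$. Third, we transfer the law to the local stability of Gaussian linear programs, whose optimal bases are square.

Average-case analyses such as \cite{PS} depend on a limiting spectral density. Here the outcome depends on rare pairs of nearly equal singular values, which the asymmetry of the sweep can turn into a growing oscillation. Poisson limits for small gaps were proved for unitary ensembles in \cite{BB} and for the Gaussian orthogonal ensemble in \cite{FTW}. We prove one for small singular values, using the idea of \cite{FTW} that a close pair behaves like a double point. The effect of a small skew perturbation on a random symmetric matrix is familiar from the theory of weakly non-Hermitian matrices \cite{Ef,FKS}. In our problem the perturbation depends on the matrix itself, and the eigenvalue problem is nonlinear. We must also exclude every other source of instability.

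The paper has seven sections. Section~\ref{sec:char} characterizes convergence and states the main theorem. Sections~\ref{sec:val} and~\ref{sec:vec} study singular values and singular vectors. Section~\ref{sec:conv} proves the theorem, Section~\ref{sec:spec} applies it, and Section~\ref{sec:end} concludes.

\section{A Characterization of Convergence and the Main Result}\label{sec:char}
In this section we define the scheme and reduce its convergence to the invertibility of a matrix function.

Fix $\eta\in\{0,1\}$ and $\beta>0$. With $\tilde x^k:=x^k+\theta(x^k-x^{k-1})$, one iteration solves, for $j=1,\dots,s$,
\begin{equation}\label{scheme}
\begin{aligned}
0\in{}&\beta^{-1}\partial f_j(x_j^{k+1})+\rho(x_j^{k+1}-x_j^k)+\beta^{-1}A_j^\top y^k\\
&+A_j^\top\Big(\sum_{i<j}A_ix_i^{k+1}+A_j\big(\eta x_j^{k+1}+(1-\eta)\tilde x_j^k\big)+\sum_{i>j}A_i\tilde x_i^k-b\Big),
\end{aligned}
\end{equation}
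and then sets $y^{k+1}:=y^k+\tau\beta(Ax^{k+1}-b)$. The primal step is $\alpha=1/\rho$. For $\theta=0$ this is LADMM if $\eta=0$, PADMM if $\eta=1$, and ADMM if $\eta=1$ and $\rho=0$. For $\theta=\tau=1$ it is the implicit algorithm of \cite[\S6.2]{LXZ} if $\eta=1$. If $\eta=0$, it is the explicit variant in \cite[\S6.4]{LXZ} that also extrapolates the current block.

Let $W:=A^\top A$ and let $D$ be its block diagonal part. Let $U$ be the strictly upper block triangular part of $W$ plus $(1-\eta)D$. With $\delta:=1-\theta$, define
\[
h(u):=\frac{(u+1)(2-\tau+\tau u)}4,\qquad \mu(u):=\delta+\frac{2\theta}{u+1},\qquad P(u):=\rho I+h(u)W-\mu(u)U.
\]
We call $u\in\mathbb C$ an \emph{unstable point} if $\re u\ge0$ and $P(u)$ is singular. We say that the scheme \emph{converges} if its iterates converge from every starting point.

\begin{lemma}\label{lem:char}
Let $A$ be square and invertible, let each $f_i$ be linear, and let $\tau>0$, $\rho\ge0$ and $\rho+\eta>0$. The scheme converges if and only if there is no unstable point.
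\end{lemma}
\begin{proof}
The block triangular matrix $P(1)=\rho I+W-U$ is invertible, so the errors obey a well-defined linear recursion. A mode $z^k(x,y)$, with $w:=1/z$, satisfies
\[
\rho(1-w)x+Wx-(1-w)(1-\theta w)Ux+w\beta^{-1}A^\top y=0,\qquad (1-w)y=\tau\beta Ax.
\]
For $z=1$ this forces $x=y=0$. Hence convergence means that there is no mode with $|z|\ge1$. For $z\ne1$, eliminating $y$ gives $P(u)x=0$, where
\begin{equation}\label{cayley}
u=\frac{1+w}{1-w},\qquad \mu=1-\theta w,\qquad h=\frac1{1-w}+\frac{\tau w}{(1-w)^2}.
\end{equation}
Finally, $|w|\le1$ is equivalent to $\re u\ge0$.
\end{proof}

From now on $A$ is $n\times n$ with independent $N(0,1/n)$ entries. The partition is deterministic and may depend on $n$, as may $s$. With $p_i:=n_i/n$, we assume that
\begin{equation}\label{blocks}
1-\sum_ip_i^2\to d_2,\qquad 1-3\sum_ip_i^2+2\sum_ip_i^3\to d_3>0 .
\end{equation}
Thus $d_k$ is the limiting probability that $k$ independently chosen columns lie in distinct blocks. We write w.h.p.\ for ``with probability tending to one'' and $\|\cdot\|$ for the spectral norm.

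Fix $\Upsilon\ge1$ such that $\|U\|\le\Upsilon$ w.h.p.; an absolute constant suffices by Proposition~\ref{prop:E}. Fix $\rho_A>2\Upsilon$. Put $\rho_B:=0$ if $\eta=1$, and fix $\rho_B>\frac12\limsup_n\max_i(1+\sqrt{p_i})^2$ if $\eta=0$. We call $(\rho,\tau,\theta)$ \emph{admissible} if $0<\tau\le1$ and one of the following holds:
\begin{itemize}
\item[(A)] $0\le\theta\le1$ and $\rho\ge\rho_A$;
\item[(B)] $\theta=0$ and $\rho_B\le\rho<\rho_A$.
\end{itemize}
For $\theta=\tau=1$, Condition-M reads $\rho>2\|U\|$, which motivates (A). Case (B) adds ADMM and the usual steps of LADMM. Set
\[
a:=(\tfrac12-\eta)d_2,\qquad t:=\rho-\delta a,\qquad \chi:=1+\theta\tau a/t .
\]
On the admissible set, $t\asymp1+\rho$ and $|\chi-1|\le\frac13$. Here and below, constants $c,C>0$ and implied constants do not depend on $n$.

\begin{theorem}\label{thm:main}
Let each $f_i$ be linear, let $A$ be as above, and assume \eqref{blocks}. Define
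\[
\mathcal N:=c_0\,d_3^{5/2}\,\frac{\sqrt n\,(1-\theta)^5\,\tau^{3/2}}{t^{7/2}\chi^3},\qquad c_0:=\frac{\sqrt{2/3}}{405\,\pi^{3/2}} .
\]
As $n\to\infty$, uniformly over all admissible $(\rho,\tau,\theta)$,
\[
\PP\big(\text{scheme \eqref{scheme} converges}\big)=e^{-\mathcal N}+o(1).
\]
\end{theorem}

\section{Close Pairs of Small Singular Values}\label{sec:val}
In this section we show that close pairs of small singular values form a Poisson process. Let $\lambda_1<\dots<\lambda_n$ be the eigenvalues of $W$, and put
\[
\xi_j:=n\sqrt{\lambda_j},\qquad \Delta_j:=\log(\lambda_{j+1}/\lambda_j).
\]
The letters $x,y,z$ denote scalars here. We use a standard bound \cite{DS}: for $k\le m$, the singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+v$ of $\sqrt m$, except with probability $2e^{-v^2/2}$. The first lemma adapts an argument of \cite{ESY}.

\begin{lemma}\label{lem:count}
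W.h.p., $\lambda_n\le5$ and, for all $X,y>0$,
\begin{equation}\label{sum}
\sum_j\frac1{|\xi_j^2/X^2-1|+y}\le C\log^3n\,\Big(X+\frac1y\Big).
\end{equation}
\end{lemma}
\begin{proof}
The Gaussian bound gives $\lambda_n\le5$. Let $\kappa:=(\log n)/n$ and $z:=x+\ii\kappa$, and let $N$ count the singular values of $A$ in $[x-\kappa,x+\kappa]$. The function $\sigma\mapsto\im\frac z{\sigma^2-z^2}$ is positive, and it is at least $1/(4\kappa)$ on this interval. Let $A_{(k)}$ be $A$ without its column $a_k$. The Schur complement formula gives
\[
z[(W-z^2I)^{-1}]_{kk}=-\big(z+z\,a_k^\top(A_{(k)}A_{(k)}^\top-z^2I)^{-1}a_k\big)^{-1}.
\]
Hence $N/(4\kappa)\le\sum_k4\kappa/\|\Pi_ka_k\|^2$, where $\Pi_k$ is the spectral projector of $(A_{(k)}A_{(k)}^\top)^{1/2}$ for the interval. It is independent of $a_k$ and has rank at least $N-1$, by interlacing.

A chi-square variable with $m$ degrees of freedom is below $m/2$ with probability at most $e^{-m/16}$. Outside an event of probability $ne^{-c\log^2n}$, the inequality $N>\log^2n$ would therefore give $N(N-1)\le32\log^2n$, which is impossible for large $n$. By a union bound, w.h.p.\ each unit interval contains at most $\log^2n$ of the $\xi_j$. The term of \eqref{sum} at distance $d$ from $X$ is at most $\min\{1/y,X/d\}$. Summing over the $O(n)$ occupied unit intervals proves \eqref{sum}.
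\end{proof}

The unordered $\xi_j$ have density proportional to $\prod_{i<j}|z_j^2-z_i^2|\prod_ie^{-z_i^2/2n}$ on $(0,\infty)^n$; see \cite{Fo}. For fixed $q\ge1$, let $G$ be a standard Gaussian square matrix of order $n-2q$, and put
\[
Z_q(x):=e^{-x^2/2n}\det\Big(\frac{x^2}nI-G^\top G\Big),\qquad
\Psi_q(z_1,\dots,z_{2q}):=c_{n,q}\prod_{i<j}(z_j^2-z_i^2)\prod_iZ_q(z_i).
\]
We choose $c_{n,q}>0$ so that $\E|\Psi_q|$ is the $2q$-point correlation function. If we count only tuples for which the remaining points satisfy a condition $\mathcal E$, the intensity becomes $\E[|\Psi_q|;\mathcal E]$, with $\mathcal E$ imposed on the positive zeros of $Z_q$. Define
\[
S_n(x,y):=\E\Psi_1(x,y),\qquad S(x):=\frac1\pi\int_0^1\sin(2x\sqrt v)\,dv .
\]
Note that $S'(0)=4/(3\pi)$, and that $S$ and its derivatives vanish at infinity.

\begin{lemma}\label{lem:kernel}
The following statements hold.
\begin{itemize}
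\item[(i)] $\E\Psi_q=\operatorname{Pf}[S_n(z_i,z_j)]$.
\item[(ii)] $c_{n,1}\E[Z_1(x)^2+Z_1'(x)^2]\le C/x$ for $0<x\le\sqrt n$.
\item[(iii)] Let $R\to\infty$, $R=o(\sqrt n)$ and $T>1$. Then $S_n(x,y)-S(y-x)$ and each of its derivatives tend to zero uniformly on $[R/T,TR]^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Item (i) is of a known type \cite{BS}, and we include the short argument. Let $F(x):=e^{-x^2/2n}(1,x^2,\dots,x^{2n-2})$, and let $\Omega_k$ be the integral of $F(x_1)\wedge\dots\wedge F(x_k)$ over $0<x_1<\dots<x_k$. The Vandermonde formula gives
\[
(\E\Psi_q)\,\Omega_n=F(z_1)\wedge\dots\wedge F(z_{2q})\wedge\Omega_{n-2q}.
\]
De Bruijn's identities \cite{dB} state that $\Omega_{2k}=\Omega_2^{\wedge k}/k!$ and $\Omega_{2k+1}=\Omega_1\wedge\Omega_{2k}$. Choose a symplectic basis for $\Omega_2$, working modulo $\Omega_1$ when $n$ is odd. Both sides of (i) are alternating multilinear forms in the vectors $F(z_i)$, and they agree on basis vectors.

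We next compute $S_n$. Let $L_k^{(j)}$ be the Laguerre polynomials, with $L_k:=L_k^{(0)}$. For $G$ of order $N$, \cite[Proposition 2.3]{Ko} and the Hille--Hardy formula give
\[
\E\det(\ell I-G^\top G)\det(\ell'I-G^\top G)=(N!)^2\sum_{k=0}^N(N+1-k)L_k(\ell)L_k(\ell').
\]
By Selberg's integral \cite{Fo}, the integrals $I_n$ of $\prod_{i<j}|\ell_i-\ell_j|\prod_i\ell_i^{-1/2}e^{-\ell_i/2}$ over $(0,\infty)^n$ satisfy $I_n=4\,n!\,(n-2)!\,I_{n-2}$. With $\psi_k(x):=e^{-\ell/2}L_k(\ell)$ and $\ell=x^2/n$, we obtain
\begin{equation}\label{cov}
c_{n,1}\E Z_1(x)Z_1(y)=\frac1{n^2}\sum_{k=0}^{n-2}(n-1-k)\psi_k(x)\psi_k(y).
\end{equation}

For $j\in\{0,1\}$ we have $e^{-\ell/2}|L_k^{(j)}(\ell)|\le(k+1)^j$ and, for $1/(4k)\le\ell\le1$,
\[
e^{-\ell/2}L_k^{(j)}(\ell)=\frac{(k/\ell)^{j/2}}{\sqrt\pi\,(k\ell)^{1/4}}\Big\{\cos\Big(2\sqrt{k\ell}-\frac{j\pi}2-\frac\pi4\Big)+O\big((k\ell)^{-1/2}\big)\Big\};
\]
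see \cite[\S7.21, \S8.22]{Sz}. Also $\psi_k'=\frac xn(\psi_k-2e^{-\ell/2}L_k^{(1)})$. Put $\vartheta_k:=2\sqrt{k/n}$. For $1\le k\le n$ and $0<x\le\sqrt n$, it follows that
\begin{equation}\label{asy}
\begin{aligned}
\psi_k(x)&=\sqrt{2/(\pi\vartheta_kx)}\,\big\{\cos(\vartheta_kx-\pi/4)+O((1+\vartheta_kx)^{-1})\big\},\\
\psi_k'(x)&=-\sqrt{2\vartheta_k/(\pi x)}\,\big\{\sin(\vartheta_kx-\pi/4)+O((1+\vartheta_kx)^{-1})\big\}.
\end{aligned}
\end{equation}
Item (ii) follows from \eqref{cov} and \eqref{asy}.

For (iii), multiply \eqref{cov} by $y^2-x^2$ and use the Christoffel--Darboux formula:
\[
S_n(x,y)=\frac1n\sum_{k=1}^{n-1}\big(\varphi_k(x)\psi_k(y)-\psi_k(x)\varphi_k(y)\big),\qquad \varphi_k:=\frac x2\psi_k'+\frac{x^2}{2n}\psi_k .
\]
Insert \eqref{asy}. The trigonometric sums differ from their integrals by $O(R/n)$, and the terms involving $x+y$ tend to zero by the Riemann--Lebesgue lemma. Thus
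\[
S_n(x,y)=\frac{x+y}{2\sqrt{xy}}S(y-x)+o(1)=S(y-x)+o(1).
\]
Laguerre's equation reads $\psi_k''+\psi_k'/x+\big((4k+2)/n-x^2/n^2\big)\psi_k=0$. It gives $|\psi_k^{(j)}(x)|\le C_j\sqrt{\vartheta_k/x}$ for $j\ge1$ and $1\le x\le\sqrt n$. Hence every derivative of $S_n$ is bounded on $[R/(2T),2TR]^2$. By interpolation, the uniform convergence extends to derivatives.
\end{proof}

\begin{proposition}\label{prop:pairs}
{\rm(i)} Let $0<R\le\sqrt n/4$ and $0<g,r\le1$. The expected number of $j$ with $\xi_j\le R$ and $\Delta_j\le g$ is at most $CR^3g^2$. It is at most $CR^3g^2r$ if we also require that $\xi_j\ge2$ and that a third point lies within $r$ of $\xi_j$.

{\rm(ii)} Let $R\to\infty$, $R=o(\sqrt n)$ and $R^3g^2\to\nu\in(0,\infty)$. The points $(\xi_j/R,\Delta_j/g)$ converge in law to the Poisson process on $(0,\infty)\times[0,\infty)$ with intensity $\frac{\nu}{3\pi}x^2\gamma\,dx\,d\gamma$.
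\end{proposition}
\begin{proof}
By Lemma~\ref{lem:kernel}(ii) and the Cauchy--Schwarz inequality, $\E|\Psi_1(x,y)|\le C(y-x)$ for $x<y\le2x\le\sqrt n$. Integration gives the first bound. If $Z_q$ has a zero within $r$ of $x$, then
\begin{equation}\label{zero}
Z_q(x)^2\le r\int_{x-r}^{x+r}Z_q'(z)^2\,dz .
\end{equation}
Using this for one factor in the Cauchy--Schwarz inequality gives the second bound.

For (ii), restrict to a compact window, where the gaps in $\xi$ are $O(R^{-1/2})$. Put $r:=R^{-1/4}$, and call a pair isolated if no third point lies within $r$ of its left point. By (i), w.h.p.\ all pairs in the window are isolated. Isolated pairs are consecutive and disjoint. Their $q$-th factorial moment density at $(x_i,y_i)_{i\le q}$ vanishes unless different pairs are separated by at least $r/2$. Where it does not vanish, it equals $\E[|\Psi_q|;\mathcal E]$, where $\mathcal E$ says that $Z_q$ has no zero within $r$ of any $x_i$. Write
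\[
\Psi_q(x_1,y_1,\dots,x_q,y_q)=\Gamma(x,y)\prod_i(y_i-x_i)Z_q(x_i)Z_q(y_i),\qquad \Phi(x,y):=\frac{\E\Psi_q}{\prod_i(y_i-x_i)}.
\]
The Pfaffian in Lemma~\ref{lem:kernel} vanishes when some $y_i=x_i$, so $\Phi$ is an average of its mixed derivative in $y_1,\dots,y_q$. Hence $\Phi$ and its derivatives are bounded. Moreover, $\Phi\to(4/(3\pi))^q$ when the $x_i/R$ have distinct limits and $y-x\to0$.

For separated pairs, $\Gamma(x,y)\asymp\Gamma(x,x)\asymp\Gamma(y,y)>0$. The density divided by $\prod_i(y_i-x_i)$ is therefore at most $C\sqrt{\Phi(x,x)\Phi(y,y)}\le C$.

Now let the $x_i/R$ have distinct limits. Then $\log\Gamma$ has bounded derivatives nearby, so $\Gamma\,\partial_{x_i}\partial_{y_i}(\Phi/\Gamma)$ is bounded. This means that
\[
\Gamma(x,x)\,\E\Big[Z_q'(z)^2\prod_{j\ne i}Z_q(x_j)^2\Big]\le C\qquad(|z-x_i|\le r).
\]
By \eqref{zero} and the Cauchy--Schwarz inequality, $\E[|\Psi_q|;\mathcal E^c]\le Cr\prod_i(y_i-x_i)$. Since $\Psi_q\ge0$ on $\mathcal E$, the density is asymptotic to $\prod_i\frac4{3\pi}(y_i-x_i)$. Substitute $y_i=x_ie^{g\gamma_i/2}$ and use dominated convergence. All factorial moment measures converge to those of the stated Poisson process, which proves (ii).
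\end{proof}

\section{The Gauss--Seidel Matrix in the Singular Basis}\label{sec:vec}
In this section we describe $U$ in the eigenbasis of $W$. Write $W=V\Lambda V^\top$, where $\Lambda:=\diag(\lambda_j)$ and $V$ is Haar orthogonal and independent of $\Lambda$.

Let $[k]$ be the number of the block containing column $k$. Then $U$ is the entrywise product $M\circ W$, where $M_{kl}$ equals $1$, $1-\eta$ or $0$ according as $[k]<[l]$, $[k]=[l]$ or $[k]>[l]$. The $L^1$ bound for the Dirichlet kernel gives
\begin{equation}\label{fourier}
M_{kl}=\int_0^{2\pi}\hat m(v)e^{\ii v([k]-[l])}\,dv,\qquad \int_0^{2\pi}|\hat m|\le C\log n .
\end{equation}
In particular, $\|U\|\le C\|W\|\log n$.

Sign changes of the columns of $V$ show that $\E[V^\top UV\mid\Lambda]$ is diagonal. For $k\ne l$ and $i\ne j$,
\[
\E V_{ki}^2V_{kj}^2=\frac1{n(n+2)},\qquad \E V_{ki}V_{kj}V_{li}V_{lj}=-\frac1{(n-1)n(n+2)}.
\]
Put $m_n:=\big(\tr M-\frac1{n-1}\sum_{k\ne l}M_{kl}\big)/(n+2)$, so that $m_n\to a$. We obtain
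\begin{equation}\label{defE}
V^\top UV=a_nI+a_n'\Lambda+E,\qquad \E[E\mid\Lambda]=0,
\end{equation}
where $a_n:=m_n\tr W/n\to a$ in probability and $a_n':=1-\eta-m_n$ is bounded.

\begin{proposition}\label{prop:E}
{\rm(i)} W.h.p., $\|U\|$ is at most an absolute constant.

{\rm(ii)} W.h.p., $\max_{j,k}|E_{jk}|\le2n^{-1/2}\log^2n$, and every nonnegative diagonal matrix $H$ satisfies
\[
\|H^{1/2}EH^{1/2}\|^2\le n^{-1}\log^8n\,\|H\|\tr H .
\]

{\rm(iii)} $\max_{j,k}\E[|\sqrt nE_{jk}|^6\mid\Lambda]$ is bounded in probability.
\end{proposition}
\begin{proof}
Let $U_0$ be the entrywise strictly upper triangular part of $W$. Taking a block diagonal part does not increase the norm, so $\|U\|\le2\|U_0\|+\|W\|$. Repeated bisection of the columns writes $U_0$ as a sum over levels $l\le\lceil\log_2n\rceil$. Level $l$ is a direct sum of matrices $A_I^\top A_J$, with disjoint column sets of size at most $k:=\lceil n2^{-l}\rceil$. Conditioning on $A_J$ gives
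\[
\|A_I^\top A_J\|\le\|A\|\,(2\sqrt k+n^{1/4})/\sqrt n
\]
except with probability $2e^{-\sqrt n/2}$. Summing over levels proves (i). Using \eqref{fourier} on the exceptional event also gives $\E\|U\|^6\le C$.

Changing the sign of a row of $V$ leaves $E$ unchanged, so we may take $V\in SO(n)$. On this group, a function $f$ that is $L$-Lipschitz in the Frobenius metric satisfies $\PP(|f-\E f|>v)\le2e^{-cnv^2/L^2}$. The Poincar\'e inequality holds with constant $C/n$; see \cite[Chapter 5]{Me}. Applied to $f$ and to $(f-\E f)^3$, it gives $\|f-\E f\|_6\le Cn^{-1/2}\|\nabla f\|_6$.

For fixed $\Lambda$ and unit vectors $x,y$, the function $f=x^\top Ey$ has $|\nabla f|\le2(\|U\|+\|W\|)$. Indeed, multiplication by $M$ does not increase the Frobenius norm. This proves (iii).

If $\lambda_n\le5$, then $L\le C\log n$. A union bound over index sets and $\frac14$-nets shows that, w.h.p., $\|E_{JJ}\|\le\log^2n\sqrt{|J|/n}$ for every $J$. This gives the entrywise bound. Finally, $H^{1/2}=\int_0^{\|H\|^{1/2}}\Pi_v\,dv$, where the nested projectors $\Pi_v$ onto $\{j:H_{jj}>v^2\}$ have rank at most $\min\{n,\tr H/v^2\}$. Hence
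\[
\|H^{1/2}EH^{1/2}\|\le2\|H\|^{1/2}\log^2n\int_0^{\|H\|^{1/2}}\min\Big\{1,\frac{\sqrt{\tr H/n}}v\Big\}dv .
\]
The integral is at most $(1+\log n)\sqrt{\tr H/n}$, which proves (ii).
\end{proof}

For $J=\{j,j+1\}$, define $\zeta^j=(\zeta_0,\zeta_1,\zeta_2,\zeta_3)$ by
\begin{equation}\label{zeta}
\sqrt n\,E_{JJ}=\zeta_0I+\begin{pmatrix}\zeta_1&\zeta_2+\zeta_3\\ \zeta_2-\zeta_3&-\zeta_1\end{pmatrix}.
\end{equation}

\begin{proposition}\label{prop:clt}
Every subsequence has a further subsequence along which the following holds, for some $\sigma\ge0$. Choose, as a function of $\Lambda$, a fixed number $q$ of disjoint pairs $J$ whose eigenvalues are at most $1/n$. Given $\Lambda$, the joint law of their triples $(\zeta_1,\zeta_2,\zeta_3)$ converges in probability to that of $q$ independent $N(0,\diag(\sigma^2,\sigma^2,d_3/12))$ vectors.
\end{proposition}
\begin{proof}
We work on $\lambda_n\le5$. Let $V_0$ consist of the $2q$ selected columns of $V$. Put $\Pi:=I-\mathbf1\mathbf1^\top/n$ and $\widetilde M:=\Pi M\Pi$. Then $(M-\widetilde M)\circ W=D_1W+WD_2$ with bounded diagonal matrices $D_1,D_2$. Since $\|WV_0\|\le1/n$,
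\[
V_0^\top UV_0=V_0^\top(\widetilde M\circ W)V_0+O(1/n).
\]

We next replace $W$ by a matrix independent of $V_0$. Given $\Lambda$, draw the uniform frame $V_0$ and an independent Haar matrix $V'$, with selected columns $V_0'$. Choose an orthogonal matrix $O=O(V_0,V_0')$ that maps $V_0'$ to $V_0$ and fixes the orthogonal complement of both frames. Then $V:=OV'$ is Haar and has selected columns $V_0$. The matrix $W':=V'\Lambda V'^\top$ has the law of $W$, and $W=OW'O^\top$.

W.h.p., $\|V_0^\top V_0'\|\le\frac12$, and then $O-I=[V_0\ V_0']N_0[V_0\ V_0']^\top$ with $\|N_0\|\le4$. The columns of $V_0'$ are eigenvectors of $W'$. Thus $W-W'=BNB^\top$, where $B:=[V_0\ V_0'\ W'V_0]$ and $\|N\|\le C$. Let $D_v$ be the traceless part of $\diag(e^{\ii v[k]})$. By \eqref{fourier},
\begin{equation}\label{couple}
\|V_0^\top(\widetilde M\circ(W-W'))V_0\|\le C\int_0^{2\pi}|\hat m(v)|\,\|V_0^\top D_vB\|^2dv .
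\end{equation}
For any fixed matrix $F$ we have $\E\|V_0^\top FV_0\|^2\le C(\|F\|^2/n+|\tr F|^2/n^2)$. Applying the same bound to each column of $V'$ gives $\E[|\tr(D_vW')/n|^2\mid\Lambda]\le C/n$. Independence gives $\E\|V_0^\top D_vV_0'\|^2\le C/n$. The right side of \eqref{couple} therefore has conditional mean $O(n^{-1}\log n)$.

It remains to study $\sqrt n\,V_0^\top YV_0$, where $Y$ is the traceless part of $\widetilde M\circ W'$. We have $\|Y\|\le C\log n$. Write $V_0=G(G^\top G)^{-1/2}$ with $G$ standard Gaussian, so that $G^\top G/n\to I$. Given $Y$, any linear combination of the entries of $n^{-1/2}G^\top YG$ is a centered Gaussian quadratic form whose eigenvalues are $O(n^{-1/2}\log n)$. It is asymptotically normal whenever its variance converges.

Let $Y_s$ and $Y_a$ be the symmetric and skew parts of $Y$. The three components in \eqref{zeta} are uncorrelated, with variances $\|Y_s\|_F^2/n$, $\|Y_s\|_F^2/n$ and $\|Y_a\|_F^2/n$. Different pairs use independent columns of $G$.

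For $k\ne l$, the variables $n(W'_{kl})^2$ have mean one and bounded variance, and they are independent for disjoint index pairs. Also $\max_k|W'_{kk}-1|\to0$ in probability. By Chebyshev's inequality, $\|Y_s\|_F^2/n$ concentrates around a bounded deterministic sequence, and a subsequential limit defines $\sigma^2$. Likewise $\|Y_a\|_F^2/n$ concentrates around $\|N\|_F^2/n^2$, where $N$ now denotes the skew part of $\widetilde M$.

The sum $N_{kl}+N_{lm}+N_{mk}$ is unchanged by centering. It equals $\pm\frac12$ when $k,l,m$ lie in three distinct blocks, and zero otherwise. Its mean square is $3\|N\|_F^2/n^2$, because the rows and columns of $N$ sum to zero. Hence $\|N\|_F^2/n^2\to d_3/12$.
\end{proof}

\section{Convergence Analysis of the Iterative Scheme}\label{sec:conv}
In this section we prove Theorem~\ref{thm:main}. It suffices to consider an arbitrary sequence of admissible parameters and to pass to subsequences. We may assume that Proposition~\ref{prop:clt} applies and that the same case, (A) or (B), holds for all $n$.

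\subsection{Reduction to two dimensions}
\begin{lemma}\label{lem:slow}
If $\|U\|\le\Upsilon$, every unstable point satisfies $1/|u+1|\le C\delta/t$ and $|\mu|\le C\delta$.
\end{lemma}
\begin{proof}
In case (B), $\mu=\delta=1$ and $t\le C$, so the claim is immediate. In case (A), let $x$ be a unit null vector of $P(u)$, and use \eqref{cayley}. We have $\re((1-w)h)\ge1-\tau/2>0$ and $\re(1-w)\ge|1-w|^2/2$. Taking the real part of $(1-w)x^*P(u)x=0$ gives
\[
\tfrac12\rho|1-w|\le\Upsilon|\mu|\le\Upsilon(\delta+|1-w|).
\]
Both bounds follow, since $\rho\ge\rho_A>2\Upsilon$ and $1-w=2/(u+1)$.
\end{proof}

For $\delta=0$ there is thus no unstable point w.h.p., as the theorem asserts. Assume from now on that $\delta>0$, and set
\[
g:=\frac{\delta}{t\sqrt n},\qquad K:=\frac{ng\sqrt{\tau t}}\chi,\qquad \nu_n:=K^3g^2,\qquad R:=\min\{K,g^{-2/3}\}.
\]
Then $\mathcal N=c_0d_3^{5/2}\nu_n$, and we may assume that $\nu_n\to\nu\in[0,\infty]$. Since $g\le Cn^{-1/2}$ and $K^2\le Cn^{3/2}g$,
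\begin{equation}\label{scales}
R^3g^2\le1,\qquad gR\le Cn^{-1/6},\qquad R^7\le K^4g^{-2}\le Cn^3 .
\end{equation}
If $\nu<\infty$, then $R\asymp K$. If $\nu>0$, then $R\asymp g^{-2/3}\to\infty$.

Fix $\epsilon:=1/200$. W.h.p.,
\begin{equation}\label{notriple}
\text{no $j$ satisfies both }\xi_j\le Rn^{3\epsilon}\text{ and }\Delta_j+\Delta_{j+1}\le gn^{3\epsilon}.
\end{equation}
Indeed, such a $j$ has $\xi_{j+2}-\xi_j\le Cn^{6\epsilon-1/6}$. By Proposition~\ref{prop:pairs}(i), the expected number of these indices is $O(n^{21\epsilon-1/6}+g^2n^{6\epsilon})$, where the second term accounts for $\xi_j<2$.

The next four lemmas hold for large $n$ on an event of probability tending to one. On this event we require \eqref{notriple}, the conclusions of Lemma~\ref{lem:count} and Proposition~\ref{prop:E}(ii), $\|U\|\le\Upsilon$ and $a_n=a+o(1)$. In case (B) we also require $\rho I+(\eta-\frac12)D\succeq cI$. This follows from the Gaussian singular value bound, the choice of $\rho_B$, and $\limsup\max_ip_i<1$. All error terms below are uniform on this event.

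Put $t_n:=\rho-\delta a_n$ and $e_0:=\delta/t_n=(1+o(1))g\sqrt n$. By \eqref{defE}, $V^\top P(u)V=(\rho-\mu a_n)Q(\omega,e)$, where
\begin{equation}\label{defQ}
Q(\omega,e):=I-\omega\Lambda-eE,\qquad \omega:=-\frac{h-\mu a_n'}{\rho-\mu a_n},\qquad e:=\frac{\mu}{\rho-\mu a_n}.
\end{equation}
In the following lemma, $\omega$ and $e$ are independent complex variables.

\begin{lemma}\label{lem:schur}
Fix $C_1>0$. Let $r:=gn^{2\epsilon}$, $0<X\le Rn^\epsilon$, $\omega_0:=(n/X)^2$ and $J:=\{j:|1-\omega_0\lambda_j|\le r\}$. Then $|J|\le2$. For $|\omega/\omega_0-1|\le r/4$ and $|e|\le C_1g\sqrt n$, the matrix $Q$ is singular if and only if $J$ is nonempty and
\[
F(\omega,e):=I-\omega\Lambda_{JJ}-eE_{JJ}-\mathcal R(\omega,e)
\]
is singular. Here $\mathcal R$ is analytic, is real for real arguments, and satisfies $\|\mathcal R\|\le gn^{-\epsilon}$.
\end{lemma}
\begin{proof}
The bound on $|J|$ follows from \eqref{notriple}. For $j\notin J$, put $H_{jj}:=|1-\omega\lambda_j|^{-1}$. Then $H_{jj}\le2/|1-\omega_0\lambda_j|$. By \eqref{sum} and \eqref{scales}, $\tr H\le Cr^{-1}\log^3n$. The entries of $eE$ are $O(g\log^2n)$, so
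\[
\|H^{1/2}eE_{J^cJ^c}H^{1/2}\|_F\le Cg\log^2n\,\tr H\to0 .
\]
A Neumann series shows that $Q_{J^cJ^c}$ is invertible, with $\|H^{-1/2}Q_{J^cJ^c}^{-1}H^{-1/2}\|\le2$. Its Schur complement is $F$, where $\mathcal R=e^2E_{JJ^c}Q_{J^cJ^c}^{-1}E_{J^cJ}$. Hence $\|\mathcal R\|\le Cg^2\log^4n\,\tr H\le gn^{-\epsilon}$.
\end{proof}

\subsection{Unstable points and close pairs}
We first bound the argument of $\omega$ at an unstable point.

\begin{lemma}\label{lem:angle}
Let $\nu<\infty$ and let $u$ be an unstable point. In \eqref{defQ}, write $\omega=(n/X)^2\exp(\ii\phi)$ with $X>0$ and $|\phi|\le\pi$. Then
\[
|\phi|\ge c\,gX/K,\qquad |e|\le Cg\sqrt n,\qquad |e-e_0|\le C|\phi| .
\]
If $\phi=o(1)$, then $|\phi|\ge(1-o(1))gX/K$.
\end{lemma}
\begin{proof}
By conjugation we may take $u=u_1+\ii u_2$ with $u_1,u_2\ge0$. Then
\[
\tfrac12-\re h=\tfrac\tau4(1+u_2^2-u_1^2)-\tfrac12u_1,\qquad \im h=\tfrac12u_2(1+\tau u_1).
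\]
A unit null vector satisfies $h\|Ax\|^2=-\rho+\mu x^*Ux$, with $|\mu|\le2$. In case (A), this gives $-\re h\,\|Ax\|^2\ge\rho-2\Upsilon\ge c$. In case (B), it gives
\[
(\tfrac12-\re h)\|Ax\|^2=\rho+(\eta-\tfrac12)x^*Dx\ge c,
\]
and $\tau\to0$ because $\nu<\infty$. In both cases $\tau(u_2^2-u_1^2)\ge c$ and $\im h\le C(\frac12-\re h)$. Hence $u_2>u_1$ and $\tau u_2\ge c$. With Lemma~\ref{lem:slow},
\[
\nu_n\ge c\sqrt n\,(\delta/t)^5\tau^{3/2}\ge c\sqrt n\,u_2^{-13/2},
\]
so $u_2\to\infty$. It follows that $|h|\asymp\tau u_2^2\to\infty$ and $|\omega|\asymp\tau u_2^2/t$. Therefore
\begin{equation}\label{threshold}
gX/K=\chi/\sqrt{\tau t|\omega|}\asymp1/(\tau u_2).
\end{equation}

The factorization of $h$ shows that $-h$ has argument $-\phi_0$, where
\[
\phi_0:=\arctan\frac{u_1+1}{u_2}+\arctan\frac{u_1+2/\tau-1}{u_2}\ge\frac{2-o(1)}{u_2}.
\]
The factor $1-\mu a_n'/h$ has argument $O((\phi_0+1/u_2)/|h|)=o(\phi_0)$. Since $\rho-\mu a_n=t_n-2\theta a_n/(u+1)$,
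\[
-\phi=(1+o(1))\phi_0+\frac{2\theta a}t\,\frac{u_2}{|u+1|^2}.
\]
As $|\theta a/t|\le\frac13$, we get $|\phi|\ge c\phi_0\ge c/(\tau u_2)$. The first bound now follows from \eqref{threshold}, and the second from Lemma~\ref{lem:slow}. The third holds because $|e-e_0|\le C|\mu-\delta|\le C/u_2$.

If $\phi=o(1)$, then $u_1=o(u_2)$ and $\tau u_2\to\infty$. In that case $|\phi|\sim2(u_1+\chi/\tau)/u_2$ and $|\omega|\sim\tau u_2^2/(4t)$. The equality in \eqref{threshold} gives the last claim.
\end{proof}

With $\gamma_j:=\Delta_j/g$ and $\zeta^j$ as in \eqref{zeta}, define
\[
\Theta_j:=\zeta_3^2-\zeta_2^2-(\zeta_1-\gamma_j/2)^2-(\xi_j/K)^2 .
\]
The next two lemmas show that the signs of these numbers asymptotically decide convergence.

\begin{lemma}\label{lem:nec}
If $\nu<\infty$ and an unstable point exists, then some $j$ satisfies
\begin{equation}\label{nec}
\max\{\xi_j/K,\gamma_j\}\le C(1+|\zeta^j|),\qquad \Theta_j\ge-o(1)(1+|\zeta^j|^2).
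\end{equation}
\end{lemma}
\begin{proof}
Use the notation of Lemma~\ref{lem:angle}, and put $H_{jj}:=|1-\omega\lambda_j|^{-1}$ for all $j$. Then $H_{jj}\le C/(|\xi_j^2/X^2-1|+|\phi|)$. Since $Q$ is singular, Proposition~\ref{prop:E}(ii) and \eqref{sum} give
\[
1\le\|eH^{1/2}EH^{1/2}\|^2\le C\log^{11}n\,\Big(\frac{g^2X}{|\phi|}+\frac{g^2}{\phi^2}\Big).
\]
Here $g^2X/|\phi|\le CgK\le Cn^{-1/6}$. Consequently $|\phi|\le g\log^6n$ and $X\le CK\log^6n$, so Lemma~\ref{lem:schur} applies with $\omega_0=|\omega|$. Taking $C_1$ large and using Cauchy's estimates,
\[
\|\mathcal R(\omega,e)-\mathcal R(\omega_0,e_0)\|\le Cgn^{-\epsilon}\Big(\frac{|\phi|}r+\frac{|e-e_0|}{g\sqrt n}\Big)=o(|\phi|).
\]
Also $\|(e-e_0)E_{JJ}\|=o(|\phi|)$. Thus $F(\omega,e)=F_0-\ii\phi I+o(|\phi|)$, where $F_0:=F(\omega_0,e_0)$ is real. Such a matrix cannot be singular when $|J|=1$. Hence $J=\{j,j+1\}$ for some $j$, and $\xi_j\sim X$.

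Let $b_0,\dots,b_3$ be the components of $F_0$ in the form \eqref{zeta}, and put $m:=|\phi|+\sum_i|b_i|$. The equation $\det F=0$ reads
\[
(b_0-\ii\phi)^2-b_1^2-b_2^2+b_3^2=o(|\phi|m).
\]
Its imaginary part gives $b_0=o(m)$. Its real part then gives $\phi^2+b_1^2+b_2^2=(1+o(1))b_3^2$. By the definition of $F_0$,
\[
(b_1,b_2,b_3)/g=(\gamma_j/2-\zeta_1,-\zeta_2,-\zeta_3)+o(1+\gamma_j+|\zeta^j|).
\]
Together with $|\phi|/g\ge(1-o(1))\xi_j/K$, this proves \eqref{nec}.
\end{proof}

\begin{lemma}\label{lem:suf}
Let $0<\nu\le\infty$ and fix $T>1$. If some $j$ satisfies $\max\{\xi_j/R,\gamma_j,|\zeta^j|\}\le T$ and $\Theta_j\ge1/T$, then an unstable point exists.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:schur} with $\omega_0:=(\lambda_j\lambda_{j+1})^{-1/2}$, so that $J=\{j,j+1\}$. Put $v:=2\sqrt{t_n\omega_0/\tau}$ and $u:=\ii v(1+gz/2)$, where $z$ ranges over a large fixed disc. Then $2\chi/(\tau v)\sim g\xi_j/K=O(g)$. Expanding \eqref{defQ} gives
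\[
\omega/\omega_0=1+g\big(z-\ii\xi_j/K+o(1)\big),\qquad e=(1+o(1))g\sqrt n .
\]
Hence, uniformly in $z$,
\[
F/g=-(z-\ii\xi_j/K)I+\tfrac12\gamma_j\diag(1,-1)-\sqrt nE_{JJ}+o(1).
\]
Without the error term, the determinant vanishes at
\[
z=-\zeta_0+\ii\Big(\xi_j/K-\sqrt{\Theta_j+(\xi_j/K)^2}\Big).
\]
The imaginary part is at most a negative constant depending only on $T$. By Rouch\'e's theorem, $\det F$ has a zero with $\im z<0$. There $\re u=-vg\im z/2>0$.
\end{proof}

\subsection{The limit law}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:char}, we must show that the probability of having no unstable point tends to $\exp(-c_0d_3^{5/2}\nu)$.

Suppose first that $\nu<\infty$, and put $T_j:=\max\{\xi_j/K,\gamma_j,|\zeta^j|\}$. W.h.p., every index satisfying \eqref{nec} has $T_j\le C\log^2n$. If also $2^l<T_j\le2^{l+1}$ with $l$ large, then $|\zeta^j|\ge c2^l$. Restrict to the event, determined by $\Lambda$, that the maximum in Proposition~\ref{prop:E}(iii) is at most $L$. By Markov's inequality and Proposition~\ref{prop:pairs}(i), the expected number of such indices is at most $C2^{5l}\cdot L2^{-6l}$. Sum over $l$, and let first $T$ and then $L$ tend to infinity. We obtain
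\begin{equation}\label{tight}
\lim_{T\to\infty}\limsup_{n\to\infty}\PP\big(\text{some $j$ satisfies \eqref{nec} and }T_j>T\big)=0 .
\end{equation}
The expected number of indices with $T_j\le T$ is at most $C\nu_nT^5$. For $\nu=0$, Lemma~\ref{lem:nec} and \eqref{tight} therefore show that the scheme converges w.h.p.

Now let $0<\nu<\infty$. The expected number of indices with $T_j\le T$ and $\xi_j/K<1/T$ is at most $C/T$. Let $\mathcal E_T^\pm$ be the event that some $j$ has $T_j\le T$, $\xi_j/K\ge1/T$ and $\Theta_j\ge\pm1/T$. By Lemmas~\ref{lem:nec} and~\ref{lem:suf}, the probability of an unstable point lies between $\PP(\mathcal E_T^+)$ and $\PP(\mathcal E_T^-)$, up to errors that vanish as $n\to\infty$ and then $T\to\infty$.

The pairs in a compact window are disjoint by \eqref{notriple}. By Propositions~\ref{prop:pairs}(ii) and~\ref{prop:clt}, the points $(\xi_j/K,\gamma_j)$ with marks $(\zeta_1,\zeta_2,\zeta_3)$ converge to a Poisson process with independent Gaussian marks. The restriction on $|\zeta^j|$ is negligible, by the sixth-moment estimate above.

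We compute the mean number of limit points with $\Theta\ge0$. The law of $(\zeta_1,\zeta_2)$ is rotation invariant. Polar coordinates and Fubini's theorem give, for real $y$,
\[
\int_0^\infty\PP\big((\zeta_1-\gamma/2)^2+\zeta_2^2\le y\big)\,\gamma\,d\gamma=2y_+ .
\]
The mean number is therefore
\[
\frac{2\nu}{3\pi}\,\E\int_0^\infty x^2(\zeta_3^2-x^2)_+\,dx
=\frac{4\nu}{45\pi}\,\E|\zeta_3|^5
=\frac{4\nu}{45\pi}\cdot8\sqrt{\frac2\pi}\Big(\frac{d_3}{12}\Big)^{5/2}=c_0d_3^{5/2}\nu .
\]
The same computation shows that $\{\Theta\ge-1\}$ has finite intensity and $\{\Theta=0\}$ has intensity zero. By dominated convergence, both bounds tend to $1-\exp(-c_0d_3^{5/2}\nu)$.

Finally, let $\nu=\infty$. Then $R^3g^2=1$ for large $n$, and $R/K\to0$. Apply Propositions~\ref{prop:pairs}(ii) and~\ref{prop:clt} at scale $R$. The number of $j$ with $1\le\xi_j/R\le T$, $\gamma_j\le1$ and $\Theta_j\ge1$ is asymptotically Poisson with mean $c(T^3-1)$, where $c>0$. Their vectors $\zeta^j$ are bounded in probability by Proposition~\ref{prop:E}(iii). Since $T$ is arbitrary, Lemma~\ref{lem:suf} gives an unstable point w.h.p.
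\end{proof}

\section{Specific Algorithms}\label{sec:spec}
In this section we specialize Theorem~\ref{thm:main} and extend it to linear programs.

\subsection{Critical step sizes and extrapolation weights}
Substitution into the formula for $\mathcal N$ gives the following result.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, put $\kappa:=c_0d_3^{5/2}$ and fix $v>0$.
\begin{itemize}
\item[(i)] ADMM with dual step $\tau=vn^{-1/3}$ converges with probability tending to $\exp(-\kappa(2/d_2)^{7/2}v^{3/2})$.
\item[(ii)] LADMM and PADMM with $\tau=1$ and $\alpha=vn^{-1/7}$ converge with probability tending to $\exp(-\kappa v^{7/2})$.
\item[(iii)] For $\tau=1$, fixed $\rho\ge\rho_A$ and $\theta=1-vn^{-1/10}$, the scheme converges with probability tending to $\exp(-\kappa\rho^{-1/2}(\rho+a)^{-3}v^5)$.
\end{itemize}
In each case the probability tends to one if $v=v_n\to0$, and to zero if $v_n\to\infty$ through admissible parameters.
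\end{corollary}

Thus, among admissible parameters independent of $n$, the weight $\theta=1$ of \cite{LXZ} is the only one for which the probability of convergence does not tend to zero.

The constant $c_0\approx3.62\times10^{-4}$ is small. For ADMM with $\tau=1$, we have $\mathcal N\approx0.0041\sqrt n$ for scalar blocks and $\mathcal N\approx0.00039\sqrt n$ for three equal blocks. Then $e^{-\mathcal N}$ falls to $\frac12$ only near $n=3\times10^4$ and $n=3\times10^6$, respectively. This is consistent with the convergence observed in \cite{SLY}. The theorem gives no rate for its error term, so these finite-size values are only indicative.

\subsection{Linear programs}
Consider $\min\{c^\top x:Ax=b,\ x\ge0\}$. Here $A$ is $n\times N$, with $N=N(n)\ge n$ and independent $N(0,1/n)$ entries. The vectors $b$ and $c$ are standard Gaussian, and $A,b,c$ are independent. Split the columns into a fixed number $s\ge3$ of blocks whose proportions tend to positive limits $p_i$, and define $d_2,d_3$ by \eqref{blocks}. Take $\Upsilon\ge1$ to be an absolute constant valid in Proposition~\ref{prop:E}(i). We call the scheme \emph{locally stable} if the primal-dual solution is an asymptotically stable fixed point.

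\begin{theorem}
Given that this linear program has an optimal solution, the scheme is locally stable with probability $e^{-\mathcal N}+o(1)$, uniformly over admissible parameters with $\rho>0$.
\end{theorem}
\begin{proof}
Almost surely every basis is primal and dual nondegenerate. A solvable program then has exactly one optimal basis $I$, and strict complementarity holds. The iteration map is continuous. Near the solution, a sweep therefore sets the nonbasic variables to zero and keeps the basic variables positive. After two sweeps, the iteration coincides with \eqref{scheme} for the square matrix $A_I$ and a linear objective. By Lemma~\ref{lem:char}, local stability is equivalent to the event $\mathcal S_I$ that $A_I$ has no unstable point.

We now use sign invariance, a standard device in the probabilistic analysis of the simplex method \cite{AKS}. Change the signs of one column of $A$ and of its cost. This preserves the law of the data and the event $\mathcal S_I$. For the basis $I$, it reverses the sign of the corresponding basic variable or reduced cost, and leaves the others unchanged. Exactly one of the $2^N$ sign patterns makes $I$ optimal. Hence
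\[
\PP(I\text{ is optimal})=2^{-N},\qquad \PP(\mathcal S_I\text{ holds and }I\text{ is optimal})=2^{-N}\PP(\mathcal S_I).
\]
The required conditional probability is thus the average of $\PP(\mathcal S_I)$ over all sets of $n$ columns. For a uniformly random set, the block proportions tend to $p_i$ in probability. Theorem~\ref{thm:main} applies to every sequence of partitions with these limits, and the claim follows.
\end{proof}

\section{Conclusions}\label{sec:end}
We have determined the asymptotic probability of convergence of ADMM, its proximal and linearized versions, and their extrapolated forms, for admissible parameters on square Gaussian systems with linear objectives. The formula measures how much dual damping, primal damping or extrapolation is needed, and it also gives the probability of local stability for Gaussian linear programs. The proof uses Gaussian invariance. It does not cover other entry distributions, and it gives no global convergence result for linear programs.

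\end{document}
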